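\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bef}{\mathbf{f}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fse}{\mathfrak{se}}
\newcommand{\fso}{\mathfrak{so}}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{defin}{Definition}[section]
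\newtheorem{remark}[defin]{Remark}
\newtheorem{theorem}[defin]{Theorem}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{proposition}[defin]{Proposition}

\title[Sharp controllability of the 3D $N$-link swimmer]{The $N$-link swimmer in three dimensions:\\ a necessary and sufficient condition for controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine exactly when the three-dimensional $N$-link swimmer of Marchello, Morandotti, Shum, and Zoppello is controllable. The setting is Resistive Force Theory with a positive torsional drag on the first link. The number $N\geq2$ of the links and their lengths are arbitrary, and the parallel and perpendicular drag coefficients may be any positive integrable functions along the body. Position, orientation, and shape are controllable if and only if the two coefficients have different averages on at least one link. One suitably chosen joint then suffices to control position and orientation.

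Two further results are proved for constant coefficients $C_\parallel\neq C_\perp$. Without torsional drag, the swimmer restricted to non-collinear shapes is controllable exactly when $N\geq3$. With torsional drag, the minimal time to produce a generic rigid displacement by unit-speed shape changes of amplitude $\eps$ about the straight shape has order $\eps^{-2}$ for $N\geq3$, and order $\eps^{-4}$ for two equal links.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sec:intro}
Chains of rigid rods are among the basic models of locomotion at low Reynolds number. By Purcell's Scallop Theorem \cite{Purcell}, two rods joined by a simple hinge gain nothing from opening and closing it, whereas three rods can swim. For the design of a micro-robot one wants to know which chains are \emph{controllable}, that is, able to pass from any position, orientation, and shape to any other by actuating their joints.

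This question is usually studied within Resistive Force Theory \cite{GH}, where the fluid acts through a parallel and a perpendicular drag coefficient, $C_\parallel$ and $C_\perp$. The planar $N$-link swimmer of \cite{ADGZ} was shown in \cite{GMZ} to be controllable for $N\geq3$ and almost every choice of the lengths. Marchello, Morandotti, Shum, and Zoppello \cite{MMSZ} introduced a spatial model, in which each joint has two degrees of freedom and a torsional drag $C_\tau$ resists the spin of the first link. They state that position and orientation are controllable for two equal links and almost every value of the parameters \cite[Theorem~3.7]{MMSZ}, and extend this by analyticity to $N$ links of almost every length. In the journal version \cite{MMSZ2} the final shape is controlled as well. The method is to evaluate finitely many Lie brackets at one shape. It gives no information where the resulting determinant vanishes, and the analyticity argument does not tell whether a given $N$-link swimmer is exceptional.

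In the present work we decide the question for every value of the parameters with $C_\tau>0$. We also let $C_\parallel$ and $C_\perp$ vary arbitrarily along the body, which allows for links of different thickness and for tapered links. Our main result (Theorem~\ref{th:two} for $N=2$, Theorem~\ref{th:N} in general) is that the swimmer is controllable if and only if
\[
\int_{\text{link }i}(C_\perp-C_\parallel)\,\de s\neq0\qquad\text{for at least one link }i.
\]
In that case any position and orientation can be reached by actuating a single, suitably chosen joint. For the constant coefficients of \cite{MMSZ}, the condition is $C_\parallel\neq C_\perp$, any joint can be used, and there are no exceptional lengths. If the condition fails, the centre of drag cannot move. This obstruction is classical for isotropic drag \cite{BKS}, and it is known not to prevent rotation \cite{KL}. We show that it is the only obstruction.

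The proof views swimming as the holonomy of a connection, following \cite{SW,KM}. A swimmer that is not controllable must carry a point or a vector, depending on its shape, that remains fixed in the laboratory. For two links, axial symmetry turns this conservation law into two differential equations for one scalar function. A solution is necessarily rational, and it is ruled out by its behaviour at infinity and at its complex poles.

We add two results for constant coefficients $C_\parallel\neq C_\perp$. First, the torsional drag is indispensable for two links \cite[Proposition~3.9]{MMSZ}, and we prove that it is superfluous for three or more, whatever their lengths (Theorem~\ref{th:notorsion}). Here collinear shapes are excluded, because the equations degenerate at them. Second, for $C_\tau>0$ we find the order of the minimal time when the shape moves at unit speed within a distance $\eps$ of the straight one (Theorem~\ref{th:time}). For a generic target it is $\eps^{-2}$ if $N\geq3$, and $\eps^{-4}$ for two equal links.

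Section~\ref{sec:dyn} sets up the $2$-link swimmer and solves its equations for two elementary motions. Section~\ref{sec:contr} contains the controllability theorem for two links, and Section~\ref{sec:N} passes to $N$ links. Minimal time and power are treated in Section~\ref{sec:opt}. Section~\ref{sec:concl} lists some questions that remain open.

\section{Dynamics of the $2$-link swimmer}\label{sec:dyn}
We use the kinematics of \cite{MMSZ}. The co-moving frame has its origin $\bx\in\R^3$ at the joint and has orientation $R\in SO(3)$. We write $g=(\bx,R)\in SE(3)$ and denote the angular velocity by $\bomega$. In this frame the links have directions
\[
\tilde\be_1\coloneqq\hat\be_3,\qquad \tilde\be_2\coloneqq(\sin\varphi\cos\vartheta,\sin\varphi\sin\vartheta,\cos\varphi).
\]
The \emph{shape} is $\bs\coloneqq\tilde\be_2\in\cS\coloneqq\mathbb S^2$, and the \emph{straight shape} is $\bs_*\coloneqq-\hat\be_3$. With $\be_i\coloneqq R\tilde\be_i$, link $i$ consists of the points $\bx^{(i)}(s)=\bx+s\be_i$, $s\in[0,\ell_i]$, where $\ell_i>0$.

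Let $C^{(i)}_\parallel,C^{(i)}_\perp\in L^1(0,\ell_i)$ be positive functions. The density of viscous force on link $i$ is
\begin{equation}\label{density}
\bef^{(i)}(s)=\big[C_\perp^{(i)}(s)I+\big(C_\parallel^{(i)}(s)-C_\perp^{(i)}(s)\big)\be_i\otimes\be_i\big]\dot\bx^{(i)}(s).
\end{equation}
Link $1$ contributes the additional torque $\ell_1C_\tau(\bomega\cdot\be_1)\be_1$, where $C_\tau>0$ unless otherwise stated. Self-propulsion means that the total force and torque vanish. We speak of \emph{constant coefficients} when $C_\parallel$ and $C_\perp$ depend neither on $i$ nor on $s$; this is the model of \cite{MMSZ}.

A common factor in all the drag coefficients does not affect the motion, so we assume $\sum_i\int C_\perp^{(i)}\de s=1$. We define the \emph{anisotropy} of link $i$ and the \emph{centre of drag} by
\begin{equation}\label{delta}
\delta_i\coloneqq\int_0^{\ell_i}\big(C_\perp^{(i)}-C_\parallel^{(i)}\big)\,\de s,\qquad
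\bc\coloneqq\sum_i\int_0^{\ell_i}C_\perp^{(i)}\bx^{(i)}\,\de s .
\end{equation}
Let $b_i\coloneqq\int sC_\perp^{(i)}\de s$ and $c_i\coloneqq\int s^2C_\perp^{(i)}\de s$. Then $\bc=\bx+b_1\be_1+b_2\be_2$, and the equations of motion are
\begin{subequations}\label{eom}
\begin{align}
&\dot\bx+b_1\dot\be_1+b_2\dot\be_2-\delta_1(\dot\bx\cdot\be_1)\be_1-\delta_2(\dot\bx\cdot\be_2)\be_2=0,\label{force}\\
&\be_1\times(b_1\dot\bx+c_1\dot\be_1)+\be_2\times(b_2\dot\bx+c_2\dot\be_2)+\ell_1C_\tau(\bomega\cdot\be_1)\be_1=0.\label{torque}
\end{align}
\end{subequations}
The matrix multiplying $(\dot\bx,\bomega)$, called the grand resistance matrix, represents the restriction to rigid motions of the power
\begin{equation}\label{power}
\sum_i\int_0^{\ell_i}\bef^{(i)}\cdot\dot\bx^{(i)}\,\de s+\ell_1C_\tau(\bomega\cdot\be_1)^2 .
\end{equation}
It is therefore positive definite, and \eqref{eom} takes the form
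\begin{equation}\label{sys}
\dot g=g\,\xi(\bs)[\dot\bs],
\end{equation}
where $\xi$ is an analytic $\fse(3)$-valued one-form on $\cS$. The control is $\dot\bs$. Shape paths are taken piecewise $C^1$, and each of them determines a unique trajectory from a given initial value of $g$.

Let $\Sigma$ be the group of the matrices $S\in O(3)$ with $S\hat\be_3=\hat\be_3$. For $S\in\Sigma$, the map
\begin{equation}\label{sym}
(g,\bs)\mapsto(SgS^{-1},S\bs)
\end{equation}
sends trajectories to trajectories. In particular, shape changes in a plane containing $\hat\be_3$ produce motions in that plane, and these motions do not depend on $C_\tau$.

To solve \eqref{eom} we introduce the constants
\begin{equation}\label{const}
\begin{gathered}
A\coloneqq c_1-b_1^2,\qquad B\coloneqq c_2-b_2^2,\qquad D\coloneqq-b_1b_2,\qquad\kappa\coloneqq AB-D^2,\\
\sigma_i\coloneqq\frac{c_i\delta_i-b_i^2}{1-\delta_1-\delta_2},\qquad P_2\coloneqq-\delta_1\sigma_2,\qquad Q_2\coloneqq-\delta_2\sigma_1 .
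\end{gathered}
\end{equation}
The denominator equals $\sum_i\int C_\parallel^{(i)}\de s>0$, and $D\neq0$. Consider the two functions equal to $s$ on one link and to $0$ on the other. Their covariance matrix under the probability measure $C_\perp\de s$ is $\left(\begin{smallmatrix}A&D\\D&B\end{smallmatrix}\right)$, and no nontrivial combination of them is constant. So this matrix is positive definite: $A,B,\kappa>0$ and $A+B\pm2D>0$.

We also need the following polynomials in $w\coloneqq\cos\varphi$:
\begin{equation}\label{poly}
\begin{gathered}
U\coloneqq A+Dw,\qquad V\coloneqq D+Bw,\qquad Z\coloneqq B+Dw,\qquad m\coloneqq w^2-1,\\
P\coloneqq Z+P_2m,\qquad Q\coloneqq U+Q_2m,\qquad W\coloneqq P+Q,\\
r_1\coloneqq b_2(c_1+\sigma_1)+b_1\sigma_2w,\qquad r_2\coloneqq b_1(c_2+\sigma_2)+b_2\sigma_1w.
\end{gathered}
\end{equation}
Since $BU-DV=\kappa$, the polynomials $U$ and $V$ have no common complex zero.

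\begin{lemma}[Elementary motions]\label{lem:motions}
Let $\sin\varphi\neq0$, $\bnu\coloneqq\be_1\times\be_2/\sin\varphi$, and $\bn\coloneqq U\be_1+V\be_2$.
\begin{itemize}
\item[(i)] \emph{Bending.} If $\dot\vartheta=0$ and $\dot\varphi=W$, then the motion is planar and
\[
\dot\be_1=-P\,\bnu\times\be_1,\qquad\dot\be_2=Q\,\bnu\times\be_2,\qquad\dot\bx\cdot\be_i=r_i\sin\varphi .
\]
\item[(ii)] \emph{Coning.} If $\dot\vartheta=1$ and $\dot\varphi=0$, then $\dot\bc=0$ and $\dot\be_i=\bOmega\times\be_i$, where $\bOmega\coloneqq\bomega+\be_1$ is a nonzero multiple of $\bn$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By uniqueness, it is enough to check that this planar motion solves \eqref{eom}. The scalar products of \eqref{force} with $\be_1,\be_2$ and of \eqref{torque} with $\bnu$ give
\begin{gather*}
(1-\delta_1)r_1-\delta_2wr_2=b_2Q,\qquad(1-\delta_2)r_2-\delta_1wr_1=b_1P,\\
b_1(r_2-wr_1)+b_2(wr_2-r_1)=c_1P-c_2Q.
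\end{gather*}
Each identity follows from \eqref{const} and \eqref{poly} by comparing the coefficients of $1,w,w^2$.

(ii) The formula $\dot\be_i=\bOmega\times\be_i$ is kinematic. Reflection in the plane of the links reverses $\dot\vartheta$, so $\dot\bx$ and $\dot\be_i\eqqcolon\eta_i\bnu$ are normal to this plane. Hence \eqref{force} reads $\dot\bc=0$, that is, $\dot\bx=-(b_1\eta_1+b_2\eta_2)\bnu$. Equation \eqref{torque} becomes
\[
\big[(A\eta_1+D\eta_2)\be_1+(D\eta_1+B\eta_2)\be_2\big]\times\bnu+\ell_1C_\tau(\bOmega\cdot\be_1-1)\be_1=0.
\]
This fails for $\bOmega=0$. It also shows that the vector in square brackets is orthogonal to $\be_1$. Thus $U\eta_1+V\eta_2=0$, which is $\bOmega\times\bn=0$.
\end{proof}

Finally, we set
\begin{equation}\label{poly2}
\begin{gathered}
X\coloneqq U+wV=\bn\cdot\be_1,\qquad Y\coloneqq wU+V=\bn\cdot\be_2,\\
\Lambda\coloneqq UX+VY=|\bn|^2,\qquad\Theta\coloneqq\kappa(W+U)+Q_2VY-P_2UX .
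\end{gathered}
\end{equation}
With primes denoting derivatives in $w$, direct expansion gives
\begin{equation}\label{ids}
\begin{aligned}
VY-ZX&=\kappa m,&\qquad mW'&=2wW-2Y,\\
Y^2-mU^2&=\Lambda,&\Lambda'&=2V(2U+Z).
\end{aligned}
\end{equation}
The first of these identities implies
\begin{equation}\label{elim}
(W+Q)VY-(WZ+PU)X=m\Theta .
\end{equation}

\section{Controllability}\label{sec:contr}
\subsection{Preliminaries}
In this subsection \eqref{sys} is any system defined by an analytic $\fse(3)$-valued one-form on a connected analytic manifold $\cS$.

\begin{defin}
System \eqref{sys} is \emph{controllable} if any two states in $SE(3)\times\cS$ are joined by a trajectory. A \emph{stroke} at $\bs$ is a closed shape path based at $\bs$. Its \emph{displacement} is the final value of $g$ when the initial value is the identity. The displacements of the strokes at $\bs$ form the \emph{holonomy group} $H(\bs)\subset SE(3)$.
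\end{defin}

Controllability implies the fiber controllability of \cite{MMSZ}, in which the final shape is free. Since there is no drift, the duration of a trajectory can be chosen at will. The next statement is standard; see \cite{KM} and \cite[Section~2]{GiMZ}.

\begin{proposition}\label{prop:equiv}
The following are equivalent:
\begin{itemize}
\item[(a)] the system is controllable;
\item[(b)] $H(\bs)=SE(3)$ for some $\bs\in\cS$;
\item[(c)] any two states of any connected open set $\mathcal O\subset SE(3)\times\cS$ are joined by a trajectory contained in $\mathcal O$.
\end{itemize}
\end{proposition}
\begin{proof}
Clearly (c) implies (a), and (a) implies (b). Under (b), two states are joined by moving the shape to $\bs$, performing a suitable stroke, and moving to the final shape. Under (a), the Orbit Theorem for analytic vector fields shows that the control fields and their brackets span every tangent space \cite[Corollary~5.17]{AS}. The Chow--Rashevskii Theorem \cite[Theorem~5.9]{AS}, applied in $\mathcal O$, gives (c).
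\end{proof}

We write a point as $(\by,1)$ and a vector as $(\by,0)$, so that $g(\by,\lambda)=(\lambda\bx+R\by,\lambda)$. A subalgebra of $\fse(3)$ \emph{fixes} $(\by,\lambda)$ if all its elements annihilate it. Part (a) below is a well-known type of criterion; compare \cite{BJKS}.

\begin{lemma}\label{lem:alg}
Let $\fh$ be a subalgebra of $\fse(3)$.
\begin{itemize}
\item[(a)] If $\fh$ fixes no nonzero vector, then it is either $\fse(3)$ or the algebra of all the rotations about one point.
\item[(b)] Let $\fh$ be invariant under conjugation by $\Sigma$. If it fixes a nonzero vector, then it fixes the vector $\hat\be_3$. If it fixes a point, then it fixes a point of the axis $\R\hat\be_3$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A proper subalgebra of $\fso(3)$ has dimension at most one and fixes a nonzero vector. Hence $\fh$ projects onto $\fso(3)$. The translations in $\fh$ then form a rotation-invariant subspace, which is $\R^3$ or $\{0\}$. In the first case $\fh=\fse(3)$. In the second $\fh\simeq\fso(3)$ generates a compact group, which fixes the barycentre of any of its orbits.

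(b) The fixed vectors form a $\Sigma$-invariant subspace. If nonzero, it contains $\hat\be_3$ or the plane $\hat\be_3^\perp$, and an infinitesimal rotation that annihilates a plane is zero. The fixed points form a $\Sigma$-invariant affine subspace, and averaging one of them over $\Sigma$ gives a point of the axis.
\end{proof}

\begin{proposition}\label{prop:cons}
Let $\cS$ be simply connected and let $\fh$ be the Lie algebra of $H(\bs_0)$. The system is controllable if and only if $\fh$ fixes no point and no nonzero vector. If $\fh$ fixes $(\by_0,\lambda)$, there is a unique smooth map $\by\colon\cS\to\R^3$ such that $\by(\bs_0)=\by_0$ and
\begin{equation}\label{conserved}
\lambda\bx+R\,\by(\bs)\quad\text{is constant along every trajectory.}
\end{equation}
\end{proposition}
\begin{proof}
Over a simply connected base, the holonomy group is a connected Lie subgroup \cite[Chapter~II, Theorem~4.2]{KN}. The first assertion thus follows from Lemma~\ref{lem:alg}(a) and Proposition~\ref{prop:equiv}. For the second, \eqref{conserved} forces $(\by(\bs),\lambda)=g^{-1}(\by_0,\lambda)$ whenever $(g,\bs)$ is reachable from $(I,\bs_0)$. Two choices of $g$ differ by a left factor in $H(\bs_0)$, so this formula defines $\by$. The map is smooth by smooth dependence on the path, and \eqref{conserved} holds because \eqref{sys} is left-invariant.
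\end{proof}

\subsection{The controllability theorem}
We return to the swimmer of Section~\ref{sec:dyn}.

\begin{theorem}[The $2$-link swimmer]\label{th:two}
Let $\ell_1,\ell_2,C_\tau>0$, and let the drag coefficients be arbitrary positive integrable functions. The $2$-link swimmer is controllable if and only if $(\delta_1,\delta_2)\neq(0,0)$. If $\delta_1=\delta_2=0$, the holonomy group consists of all the rotations about the centre of drag.
\end{theorem}
\begin{proof}
Let $\fh$ be the Lie algebra of $H(\bs_*)$. We show that $\fh$ never fixes a nonzero vector, and that it fixes no point if $(\delta_1,\delta_2)\neq(0,0)$. If $\delta_1=\delta_2=0$, then \eqref{force} reads $\dot\bc=0$. The theorem then follows from Lemma~\ref{lem:alg}(a) and Proposition~\ref{prop:cons}.

\smallskip
\noindent\textit{Step 1: reduction to one scalar function.}
Suppose that $\fh$ fixes a point ($\lambda=1$) or a nonzero vector ($\lambda=0$). By \eqref{sym} and Lemma~\ref{lem:alg}(b), we may take $\by_0\in\R\hat\be_3$. Uniqueness in Proposition~\ref{prop:cons} gives $\by(S\bs)=S\by(\bs)$ for $S\in\Sigma$. Hence, for $|w|<1$, the conserved quantity has the form
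\[
\lambda\bx+y_1(w)\be_1+y_2(w)\be_2=\lambda\bc+(y_1-\lambda b_1)\be_1+(y_2-\lambda b_2)\be_2
\]
with $y_1,y_2$ smooth. By Lemma~\ref{lem:motions}(ii), conservation under coning means that
\begin{equation}\label{yf}
y_1=\lambda b_1+Uf,\qquad y_2=\lambda b_2+Vf
\end{equation}
for a smooth function $f$ on $(-1,1)$. Now differentiate along the bending motion, for which $\dot w=-W\sin\varphi$, and take scalar products with $\be_1$ and $\be_2$. We obtain
\begin{equation}\label{odey}
W(y_1'+wy_2')+Qy_2=\lambda r_1,\qquad W(wy_1'+y_2')+Py_1=\lambda r_2 .
\end{equation}
In terms of $f$, these equations are
\begin{equation}\label{odef}
\begin{aligned}
W(Xf'+Vf)+QVf&=\lambda(r_1-b_2Q),\\
W(Yf'+Zf)+PUf&=\lambda(r_2-b_1P).
\end{aligned}
\end{equation}
Eliminating $f'$ by means of \eqref{elim} yields
\begin{equation}\label{rational}
m\Theta f=\lambda\big[Y(r_1-b_2Q)-X(r_2-b_1P)\big].
\end{equation}

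\smallskip
\noindent\textit{Step 2: no vector is conserved.}
We claim that $\Theta\not\equiv0$. Its coefficient of $w^3$ is $BD(Q_2-P_2)$. If this vanishes, then
\[
\Theta(\pm1)=\kappa(2A+B)+P_2(B^2-A^2)\pm D\big(3\kappa+2P_2(B-A)\big).
\]
If both values were zero, we would get $P_2(B-A)=-3\kappa/2$ and then $\kappa(A-B)=0$. These two relations are incompatible with $\kappa>0$, and the claim follows.

For $\lambda=0$, equation \eqref{rational} now gives $f=0$ and so $\by=0$. This is impossible, since $|\by|$ is a nonzero constant.

From now on let $\lambda=1$ and $(\delta_1,\delta_2)\neq(0,0)$; we look for a contradiction. By \eqref{rational}, $f$ is a rational function, so \eqref{yf}--\eqref{odef} extend to complex $w$.

\smallskip
\noindent\textit{Step 3: behaviour at infinity.}
Let $d\in\{1,2\}$ be the larger of the degrees of $P$ and $Q$, and let $P_d,Q_d$ be their coefficients of $w^d$. Suppose that $f\sim f_kw^k$ at infinity, with $f_k\neq0$ and $k\geq0$. The terms of degree $k+d+1$ in \eqref{odef} give
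\[
(k+1)(P_d+Q_d)+Q_d=0=(k+1)(P_d+Q_d)+P_d .
\]
This forces $P_d=Q_d=0$, which is false. Therefore $f=f_{-1}/w+O(w^{-2})$, and $y_1,y_2$ have finite limits at infinity:
\begin{equation}\label{limits}
y_1^\infty=b_1+Df_{-1},\qquad y_2^\infty=b_2+Bf_{-1},\qquad By_1^\infty-Dy_2^\infty=b_1c_2\neq0 .
\end{equation}
The first equation in \eqref{odey} can be written as $W(y_1+wy_2)'=r_1+Py_2$. Since $(y_1+wy_2)'=y_2^\infty+O(w^{-2})$, it gives
\[
Qy_2^\infty=r_1+P(y_2-y_2^\infty)+O(1).
\]
We compare the terms of degrees two and one, and treat the second equation in the same way:
\begin{equation}\label{infty}
\begin{aligned}
Q_2y_2^\infty&=0,&\qquad&\text{and }Dy_2^\infty=b_1\sigma_2\text{ if }P_2=0;\\
P_2y_1^\infty&=0,&&\text{and }Dy_1^\infty=b_2\sigma_1\text{ if }Q_2=0 .
\end{aligned}
\end{equation}
If $P_2Q_2\neq0$, both limits vanish, contrary to \eqref{limits}.

Suppose that $P_2=Q_2=0$, and note that $\sigma_i=0$ implies $\delta_i\neq0$. If $\delta_1\neq0$, we get in turn $\sigma_2=0$, $\delta_2\neq0$, and $\sigma_1=0$. The case $\delta_2\neq0$ is symmetric. By \eqref{infty}, both limits vanish again.

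It remains to treat the case in which exactly one of $P_2,Q_2$ is zero. Then one of the limits vanishes, so $f_{-1}\neq0$. Being a nonzero rational function that vanishes at infinity, $f$ has a pole.

\smallskip
\noindent\textit{Step 4: the poles.}
Let $w_0\in\mathbb C$ be any pole of $f$, and let $j\geq1$ be its order. By \eqref{ids}, a common zero of $X$ and $Y$ would be $\pm1$, where $X=W=A+B\pm2D>0$; so there is none. The terms in $(w-w_0)^{-j-1}$ of \eqref{odef} then give $W(w_0)=0$. Consequently, at $w_0$ we have $m\neq0$, $P=-Q$, and $mW'=-2Y$. The terms in $(w-w_0)^{-j}$ give
\begin{equation}\label{pole}
-2jXY=mQV,\qquad2jY^2=mQU\qquad\text{at }w_0 .
\end{equation}
If $Y(w_0)=0$, then \eqref{pole} yields $P=Q=0$ at $w_0$. For $P_2=0$ this means $Z=Y=0$, against the first identity in \eqref{ids}. For $Q_2=0$ it means $U=Y=0$ and hence $V=0$, which is also impossible.

So $Y$, $Q$, and $U$ are nonzero at $w_0$, and $W$ has a simple zero there. Eliminating $Q$ from \eqref{pole} gives $\Lambda(w_0)=0$. It follows that $V\neq0$ and $Y^2=mU^2$ at $w_0$, so that $Q=2jU$ by \eqref{pole}. In other words,
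\begin{equation}\label{Q2}
Q_2m=(2j-1)U\neq0\qquad\text{at }w_0 .
\end{equation}
Thus $Q_2\neq0$ and $P_2=0$, and $Z=P=-2jU$ at $w_0$.

Next let $\rho\coloneqq y_1^2+2wy_1y_2+y_2^2$. Equations \eqref{odey} imply $W\rho'=2(r_1y_1+r_2y_2)$. Since $W$ has a simple zero, $\rho$ has a pole of order at most $j$ at $w_0$. By \eqref{yf}, the same holds for $\rho-\Lambda f^2$. Hence $\Lambda$ vanishes to order at least $j$. On the other hand, \eqref{ids} gives $\Lambda'=4(1-j)UV$ at $w_0$. We conclude that $j=1$ and $2U+Z=0$ at $w_0$. So $f$ has exactly one pole, which is simple and lies at the real point $w_0=-(2A+B)/(3D)$.

\smallskip
\noindent\textit{Step 5: positivity.}
We now know that $f=f_{-1}/(w-w_0)$. By \eqref{infty}, $y_2^\infty=0$ and $\sigma_2=0$. Using \eqref{limits} and \eqref{const}, we find
\[
f_{-1}=-\frac{b_2}B,\qquad y_1^\infty=\frac{b_1c_2}B,\qquad\delta_2=\frac{b_2^2}{c_2},\qquad\sigma_1=-\frac{Q_2c_2}{b_2^2}.
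\]
Moreover $y_1=y_1^\infty+f_{-1}U(w_0)/(w-w_0)$. The terms of degree one in the second equation of \eqref{odey} give $-Q_2f_{-1}U(w_0)+Dy_1^\infty=b_2\sigma_1$, that is,
\begin{equation}\label{last}
b_2^2\,Q_2U(w_0)=c_2(D^2-Q_2B).
\end{equation}
Let $\zeta\coloneqq-U(w_0)/V(w_0)\in\R\setminus\{0\}$. From $\Lambda(w_0)=0$ we get $2w_0=\zeta+1/\zeta$, so $m(w_0)=(\zeta^2-1)^2/(4\zeta^2)$. At $w_0$ we have $U=Q_2m$ by \eqref{Q2}, as well as $V=-U/\zeta$ and $Z=-2U$. The identities $Bm=wV-Z$, $Dm=wZ-V$, and $A=U-Dw$ then yield
\[
B=Q_2\frac{3\zeta^2-1}{2\zeta^2},\qquad D=-Q_2\zeta,\qquad A=Q_2\frac{1+3\zeta^4}{4\zeta^2},\qquad\kappa=Q_2^2\frac{(\zeta^2-1)^3}{8\zeta^4}.
\]
As $\kappa>0$, we have $\zeta^2>1$, and \eqref{last} becomes
\[
\frac{b_2^2}{c_2}=\frac{2(2\zeta^2-1)}{\zeta^2-1}>1 .
\]
This contradicts $B=c_2-b_2^2>0$ and completes the proof.
\end{proof}

\section{The $N$-link swimmer}\label{sec:N}
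Let $N\geq2$ and $\ell_1,\dots,\ell_N>0$. As in \cite{MMSZ}, link $1$ is unchanged, the shape is $\bs=(\tilde\be_2,\dots,\tilde\be_N)\in\cS\coloneqq(\mathbb S^2)^{N-1}$, and
\[
\bx^{(i)}(s)=\bx+\sum_{k=2}^{i-1}\ell_k\be_k+s\be_i,\qquad\be_i=R\tilde\be_i,\qquad i=2,\dots,N.
\]
Joint $j$ connects links $j$ and $j+1$. The straight shape $\bs_*$ has $\tilde\be_i=-\hat\be_3$ for all $i\geq2$. Formulas \eqref{density}, \eqref{delta}, and \eqref{power} keep their meaning. The balance of force and torque is again an analytic system \eqref{sys} with the symmetry \eqref{sym}.

\begin{theorem}[The $N$-link swimmer]\label{th:N}
Let $N\geq2$, let $\ell_1,\dots,\ell_N,C_\tau>0$, and let the drag coefficients be arbitrary positive integrable functions.
\begin{itemize}
\item[(i)] If $\delta_i\neq0$ for some $i$, the swimmer is controllable. Moreover, there is a joint whose strokes, with the other joints locked straight, produce every displacement in $SE(3)$.
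\item[(ii)] If $\delta_i=0$ for every $i$, two states are joined by a trajectory if and only if they have the same centre of drag.
\end{itemize}
In particular, for constant coefficients the swimmer is controllable if and only if $C_\parallel\neq C_\perp$, and in that case every joint has the property in \emph{(i)}.
\end{theorem}
\begin{proof}
Lock all the joints except joint $j$ in the straight position, and move the origin of the co-moving frame to joint $j$. The result is a $2$-link swimmer as in Section~\ref{sec:dyn}, with positive torsional drag and with anisotropies
\[
\delta_1+\dots+\delta_j\qquad\text{and}\qquad\delta_{j+1}+\dots+\delta_N .
\]
Its holonomy group at the straight shape is contained in $H(\bs_*)$.

In case (i), let $i$ be the first index with $\delta_i\neq0$ and take $j=\min\{i,N-1\}$. Then one of the two sums is nonzero. For constant coefficients both are nonzero for every $j$. The assertion follows from Theorem~\ref{th:two} and Proposition~\ref{prop:equiv}.

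In case (ii), note that $\dot\bx^{(i)}\cdot\be_i$ is constant along each link. The total force therefore equals $\dot\bc$, and $\bc$ is conserved. By Theorem~\ref{th:two}, $H(\bs_*)$ contains all the rotations about the centre of drag. Two states with the same centre can both be steered to the straight shape, and the resulting states differ by such a rotation.
\end{proof}

\begin{remark}\label{rem:angles}
In case (i), Proposition~\ref{prop:equiv}(c) shows that every displacement is produced by a stroke in an arbitrarily small neighbourhood of any given shape. Self-intersections can thus be avoided. It also follows that the swimmer is controllable in the angle variables $(\vartheta^{(i)},\varphi^{(i)})\in\R\times\R/2\pi\mathbb Z$ of \cite{MMSZ}: small strokes at a shape where the angles are local coordinates verify Proposition~\ref{prop:equiv}(b). In case (ii), $\bx$ stays bounded, so even fiber controllability fails.
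\end{remark}

For the rest of this section and in Section~\ref{sec:opt} the coefficients are constant. Unless otherwise stated, we choose units in which $C_\perp=1$ and $\sum_i\ell_i=1$. Set
\[
\delta\coloneqq1-\frac{C_\parallel}{C_\perp}<1,\qquad h\coloneqq\frac{\delta(3-4\delta)}{1-\delta}=1-\frac{(1-2\delta)^2}{1-\delta}\leq1 .
\]
For two links, with $q\coloneqq\ell_1\ell_2\leq1/4$, the constants \eqref{const} become
\begin{equation}\label{uniform}
\begin{gathered}
12A=\ell_1^3(1+3\ell_2),\qquad12B=\ell_2^3(1+3\ell_1),\qquad12D=-3q^2,\\
12Q_2=hq\ell_1^3,\qquad12P_2=hq\ell_2^3 .
\end{gathered}
\end{equation}
We call \emph{planar} the shapes and strokes contained in the plane $\hat\be_2^\perp$. Part (b) of the next lemma is the classical small-stroke displacement of Purcell's swimmer; see \cite{BKS,ADGZ,WO}. We include the computation for arbitrary lengths.

\begin{lemma}\label{lem:planar}
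Let the coefficients be constant.
\begin{itemize}
\item[(a)] For $N=2$, a planar stroke in which $\varphi$ increases by $2\pi$ rotates the swimmer about $\hat\be_2$ by an angle that is not a multiple of $2\pi$.
\item[(b)] Let $N\geq3$ and $\delta\neq0$. The planar stroke at $\bs_*$ in which the angles of the first and last joints describe a square of side $\eps$ has displacement $\exp(\eps^2F_*+O(\eps^3))$, where $F_*$ is a nonzero translation along $\hat\be_3$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\eta\coloneqq hq\sin^2\varphi\leq q$. By \eqref{uniform}, $12Q=\hat A+\hat D$ and $12P=\hat B+\hat D$, where
\[
\hat A\coloneqq\ell_1^3(1+3\ell_2-\eta)>0,\qquad\hat B\coloneqq\ell_2^3(1+3\ell_1-\eta)>0,\qquad\hat D\coloneqq-3q^2w .
\]
We have $\hat A\hat B=q^3(4+9q-5\eta+\eta^2)\geq4q^3(1+q)\geq20q^4>2\hat D^2$. Hence $W>0$ on $[-1,1]$, and
\[
\frac PW(w)+\frac PW(-w)=\frac{2\hat B(\hat A+\hat B)-4\hat D^2}{(\hat A+\hat B)^2-4\hat D^2}>0 .
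\]
The same holds for $Q$. So the integrals of $P/W$ and $Q/W$ over $\varphi\in[0,2\pi]$ are both positive, and their sum is $2\pi$. By Lemma~\ref{lem:motions}(i), the angle of rotation is minus the first integral.

(b) The expansion holds with $F_*$ equal to the bracket of the two control fields at $\bs_*$. This is a planar infinitesimal motion. It is invariant under the reflection $\hat\be_1\mapsto-\hat\be_1$, which reverses both fields, so it is a translation along $\hat\be_3$.

To compute it, run the stroke in unit time and parametrise the chain by the arc length $s\in[0,1]$ from the free end of link $1$. Let $\chi(s,t)$ and $\psi(s,t)$ be the axial and lateral coordinates in the laboratory. The velocities and the slope $\psi_s$ are $O(\eps)$. The balance equations give
\begin{gather*}
\int_0^1\dot\psi\,\de s=O(\eps^2),\qquad\int_0^1s\dot\psi\,\de s=O(\eps^2),\\
(1-\delta)\int_0^1\dot\chi\,\de s=\delta\int_0^1\psi_s\dot\psi\,\de s+O(\eps^3).
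\end{gather*}
Put $a=\ell_1$ and $b=\ell_N$, and let $\alpha_1,\alpha_2$ be the two joint angles. By the first two relations, $\psi=\alpha_1\psi_1+\alpha_2\psi_2+O(\eps^2)$, together with first derivatives, where
\begin{align*}
\psi_1&\coloneqq(a-s)_+-\tfrac12a^2+a^2(3-2a)(s-\tfrac12),\\
\psi_2&\coloneqq(s-1+b)_+-\tfrac12b^2-b^2(3-2b)(s-\tfrac12)
\end{align*}
are orthogonal to the affine functions. By the third relation, $F_*$ is, up to sign, $\delta/(1-\delta)$ times
\[
\int_0^1(\psi_{1,s}\psi_2-\psi_{2,s}\psi_1)\,\de s=-\int_0^a\psi_2\,\de s-\int_{1-b}^1\psi_1\,\de s=-ab(1-a-b)(a+b-ab).
\]
This is nonzero because $a+b<1$.
\end{proof}

If $C_\tau=0$, the grand resistance matrix is positive definite exactly on the set $\cS^\circ$ of non-collinear shapes. This set is obtained by removing from $\cS$ the $2^{N-1}$ shapes with all $\tilde\be_i=\pm\hat\be_3$.

\begin{theorem}[No torsional drag]\label{th:notorsion}
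Let $C_\tau=0$, let the coefficients be constant, and let the lengths be arbitrary. The swimmer is controllable on $SE(3)\times\cS^\circ$ if and only if $N\geq3$ and $C_\parallel\neq C_\perp$.
\end{theorem}
\begin{proof}
Let $S_t$ be the rotation by the angle $t$ about $\hat\be_3$. Since $C_\tau=0$,
\begin{equation}\label{spin}
t\mapsto(\bx,\,RS_t^{-1},\,S_t\bs)
\end{equation}
is a trajectory, as none of the points $\bx^{(i)}(s)$ moves. For $N=2$ this is the coning motion, so the links never leave their plane, as observed in \cite[Proposition~3.9]{MMSZ}. For $C_\parallel=C_\perp$ the centre of drag is conserved. The conditions are therefore necessary.

Let $N\geq3$ and $\delta\neq0$, and suppose that the swimmer is not controllable. Since $\dim\cS\geq4$, the set $\cS^\circ$ is simply connected. Proposition~\ref{prop:cons} gives a conserved point or nonzero vector $\lambda\bx+R\by(\bs)$.

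Planar motions do not depend on $C_\tau$, so they extend analytically to the whole torus of planar shapes. This torus has dimension at least two. Hence every planar stroke at a planar shape $\bs\in\cS^\circ$ is a piecewise $C^1$ limit of planar strokes at $\bs$ that avoid the collinear shapes. It follows that $(\by(\bs),\lambda)$ is fixed by the displacements of all the planar strokes at $\bs$.

These displacements form a group, which is conjugate by a planar rigid motion to the corresponding group at $\bs_*$. By Lemma~\ref{lem:planar}(b) it fixes no point, so $\lambda=0$. By Lemma~\ref{lem:planar}(a), applied with all the joints but one locked straight, $\by(\bs)$ is parallel to $\hat\be_2$. The punctured torus is connected and $|\by|$ is constant, so $\by$ equals the same nonzero multiple of $\hat\be_2$ at all its points. But \eqref{spin}, for $t\in[0,\pi]$, joins two planar shapes and reverses $R\hat\be_2$. This contradicts the conservation of $R\by(\bs)$.
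\end{proof}

\section{Optimal control problems}\label{sec:opt}
By Remark~\ref{rem:angles}, a controllable swimmer stays so when its joints have a small range. We now determine the cost of this restriction. Give $\cS$ the product metric. For $g\in SE(3)$ and small $\eps>0$, let $T_\eps(g)$ be the infimum of the durations of the strokes at $\bs_*$ that have displacement $g$ and satisfy
\[
|\dot\bs|\leq1,\qquad\operatorname{dist}(\bs,\bs_*)\leq\eps .
\]
In the next statement $\eps\to0$, and the implied constants depend on the swimmer and on $g$. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

\begin{theorem}[Minimal time]\label{th:time}
Let the coefficients be constant, with $C_\parallel\neq C_\perp$ and $C_\tau>0$.
\begin{itemize}
\item[(i)] For $N\geq3$ and arbitrary lengths, $T_\eps(g)=O(\eps^{-2})$ for every $g=(\bx,R)$. If $R\hat\be_3\neq\hat\be_3$, then $T_\eps(g)\asymp\eps^{-2}$.
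\item[(ii)] For $N=2$ and $\ell_1=\ell_2=L$, $T_\eps(g)=O(\eps^{-4})$ for every $g$. If $g$ moves the point $\by_*\coloneqq\frac23(1-C_\parallel/C_\perp)L\,\hat\be_3$, then $T_\eps(g)\asymp\eps^{-4}$.
\end{itemize}
\end{theorem}

We use the radial gauge, a standard device in the theory of connections. Let $z$ be normal coordinates at $\bs_*$, and let $k(z)\in SE(3)$ be the value of $g$ reached from the identity along the segment from $0$ to $z$. Then $\bar g\coloneqq gk(z)^{-1}$ solves $\dot{\bar g}=\bar g\,\bar\xi(z)[\dot z]$, where $\bar\xi$ is analytic and $\bar\xi(z)[z]=0$. Strokes at $0$ have the same displacement for $g$ and for $\bar g$.

Since $\bar\xi(0)=0$, we can write $\bar\xi=\sum_{i\geq1}\bar\xi_i$, where the coefficients of $\bar\xi_i$ are homogeneous of degree $i$. Let $\fk_j$ be the subalgebra generated by the values of $\bar\xi_1,\dots,\bar\xi_j$. By \eqref{sym}, it is invariant under $\Sigma$.

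\begin{lemma}\label{lem:cost}
\emph{(a)} If $\fk_{j-1}$ fixes a point or a vector that $g$ moves, then $T_\eps(g)\geq c\,\eps^{-j}$ for some $c>0$.

\emph{(b)} If $\fk_j=\fse(3)$, then $T_\eps(g)=O(\eps^{-j})$ for every $g$.
\end{lemma}
\begin{proof}
(a) The image of that point or vector under $\bar g$ has speed $O(\eps^j)$.

(b) Let $\cZ_a$ be the control fields of the system for $(\bar g,z)$ associated with the coordinates $z_a$. Their iterated brackets of length at least two have no shape component, so their values at $(I,0)$ lie in $\fse(3)$. Let $\mathfrak l$ be the subalgebra generated by these values for the lengths $2,\dots,j+1$.

We show by induction that $\bar\xi_i$ is $\mathfrak l$-valued for $i\leq j$. The bracket $[\cZ_a,\cZ_b]$ is represented by $\de\bar\xi(\partial_a,\partial_b)+[\bar\xi[\partial_a],\bar\xi[\partial_b]]$, and a further bracket with $\cZ_c$ acts as $\partial_c+\operatorname{ad}\bar\xi[\partial_c]$. So the brackets of length $i+1$ at $0$ are the derivatives of order $i-1$ of the coefficients of $\de\bar\xi_i$, modulo $\fk_{i-1}\subset\mathfrak l$ (where $\fk_0\coloneqq\{0\}$). Hence $\de\bar\xi_i$ is $\mathfrak l$-valued. Since $\bar\xi_i(z)[z]=0$, Cartan's formula gives $(i+1)\bar\xi_i=\de\bar\xi_i(z,\cdot)$, which completes the induction. Thus $\mathfrak l=\fse(3)$.

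It follows that there are bracket values $F_1,\dots,F_r$ as above, with repetitions allowed, such that
\[
\Phi(t)\coloneqq\exp(t_1F_1)\cdots\exp(t_rF_r)
\]
is a submersion at some $t^0$ with $\Phi(t^0)=g$. Indeed, some such product has rank six somewhere, as in the proof of the Chow--Rashevskii Theorem, and further factors bring its value to $g$.

Let $F$ be the value of a bracket of length $i+1\leq j+1$. The usual commutator of flows with step $\mu$ is a stroke of length $O(\mu)$ and displacement $\exp(\mu^{i+1}F+O(\mu^{i+2}))$. For $t$ in a bounded interval, repeat it $n=\lceil M\eps^{-i-1}\rceil$ times with $\mu=(|t|/n)^{1/(i+1)}$, backwards if $t<0$. For a large fixed $M$, the resulting stroke stays in the ball of radius $\eps$ and has length $O(\eps^{-i})$. Its displacement is continuous in $t$ and converges uniformly to $\exp(tF)$.

By concatenation we obtain continuous maps $\Phi_\eps$ that converge uniformly to $\Phi$ near $t^0$, and whose values are displacements attainable in time $O(\eps^{-j})$. Restrict them to a six-dimensional ball centred at $t^0$ on which $\Phi$ is a diffeomorphism. By Brouwer's theorem, $\Phi_\eps$ takes the value $g$ for small $\eps$.
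\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
We first compute $\bar\xi$ for two links and then identify the algebras $\fk_j$.

\smallskip
\noindent\textit{Step 1: two links.}
The variables $\alpha\coloneqq\pi-\varphi$ and $\vartheta$ are polar coordinates for $z$, and $\bar\xi[\partial_\alpha]=0$. Let $E$ generate the rotations about $\R\hat\be_3$. By \eqref{sym}, $\partial_\vartheta k=Ek-kE$, and therefore
\[
\bar\xi[\partial_\vartheta]=k\big(\xi[\partial_\vartheta]+E\big)k^{-1}-E .
\]
The first term is the rigid motion of the links in Lemma~\ref{lem:motions}(ii). For $\by\in\R\hat\be_3$, it follows that
\begin{equation}\label{radial}
\bar\xi[\partial_\vartheta](\by,\lambda)=\big(\bOmega\times(\by-\lambda\bc),\,0\big).
\end{equation}
Here $\bOmega$, $\bn$, and $\bc$ refer to the state reached from $(I,\bs_*)$ by bending through the angle $\alpha$. We have $\bOmega\parallel\bn$, and $\bOmega\to\hat\be_3$ as $\alpha\to0$. Since $|\partial_\vartheta z|=\alpha$, if \eqref{radial} vanishes to order exactly $j+1$ in $\alpha$, then $\fk_{j-1}$ fixes $(\by,\lambda)$ and $\fk_j$ does not.

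In the bending motion of Lemma~\ref{lem:motions}(i),
\[
\dot\bn\cdot\be_1=-(W+Q)V\sin\varphi,\qquad\dot\bn\cdot\be_2=-(WZ+PU)\sin\varphi .
\]
By \eqref{elim}, $(\bn\times\dot\bn)\cdot\bnu=m\Theta$. So the signed angle $\beta$ between $\hat\be_3$ and $\bn$ satisfies $\beta(0)=0$ and $\de\beta/\de\alpha=\pm\Theta\sin^2\alpha/(W\Lambda)$. Taking $(\by,\lambda)=(\hat\be_3,0)$ in \eqref{radial}, we see that $\fk_2$ does not fix the vector $\hat\be_3$ if $\Theta(-1)\neq0$.

Write $\ell\coloneqq\ell_1=1-\ell_2$. At $w=-1$, formulas \eqref{uniform} give $X=-Y=W=1/12$, $12U=\ell_1^2(3-2\ell_1)$, and $12V=-\ell_2^2(3-2\ell_2)$. Also $\kappa=q^3/36$. Hence
\[
\Theta(-1)=\frac{q^3}{1728}\big[4(1+3\ell^2-2\ell^3)+3h(2\ell-1)\big].
\]
This is nonzero at $\ell=1/2$, and it vanishes for at most one $\ell\in(0,1)$. Indeed, the function $(1+3\ell^2-2\ell^3)/(2\ell-1)$ is negative and strictly decreasing on $(0,1/2)$, and positive and strictly decreasing on $(1/2,1)$.

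\smallskip
\noindent\textit{Step 2: proof of \emph{(i)}.}
The half-turn about $\hat\be_3$ acts as $z\mapsto-z$, so it commutes with the values of $\bar\xi_1$. Hence $\fk_1$ fixes the vector $\hat\be_3$, and Lemma~\ref{lem:cost}(a) gives the lower bound.

The translation $F_*$ of Lemma~\ref{lem:planar}(b) is a value of $\de\bar\xi_1$. It therefore belongs to $\fk_1$, and $\fk_2$ fixes no point. Locking all the joints but one restricts $z$ to a linear subspace. On it, the rotational part of $\bar\xi$ is that of a $2$-link swimmer. Joints $1$ and $2$ give different values of $\ell$, so $\Theta(-1)\neq0$ for at least one of them. By Step~1 and Lemma~\ref{lem:alg}(b), $\fk_2$ fixes no nonzero vector. Thus $\fk_2=\fse(3)$, and Lemma~\ref{lem:cost}(b) gives the upper bound.

\smallskip
\noindent\textit{Step 3: proof of \emph{(ii)}.}
For equal links the bending is symmetric. With $\vartheta=0$ and $u\coloneqq\sin(\alpha/2)$, we have
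\[
\be_{1,2}=\big(u,0,\pm\sqrt{1-u^2}\big),\qquad\bx=x_1\hat\be_1,\qquad\bc=\gamma\hat\be_1,\qquad\gamma=x_1+Lu/2 .
\]
Equation \eqref{force} gives $(1-\delta u^2)\,\de x_1/\de u=-L/2$, whence
\[
\gamma=-\frac{L\delta}6u^3-\frac{L\delta^2}{10}u^5+O(u^7).
\]
Since $A:B:D=5:5:-3$, the vector $\bn$ is parallel to $\hat\be_3+\frac14\tan^3(\alpha/2)\,\hat\be_1$. At the point $\by_*=\frac23L\delta\,\hat\be_3$, the vector in \eqref{radial} is therefore $-(1+o(1))\hat\be_2$ times
\[
\frac{L\delta}6\tan^3\frac\alpha2+\gamma=\frac{L\delta(5-2\delta)}{20}u^5+O(u^7).
\]
The coefficient of $u^5$ is nonzero, because $0\neq\delta<1$. So $\fk_3$ fixes $\by_*$ and $\fk_4$ does not.

By Step~1 and Lemma~\ref{lem:alg}(b), $\fk_3$ fixes no nonzero vector, and hence no point other than $\by_*$. Therefore $\fk_4=\fse(3)$ by Lemma~\ref{lem:alg}(a). Both bounds follow from Lemma~\ref{lem:cost}.
\end{proof}

\begin{remark}
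Along trajectories, the power \eqref{power} is a positive definite quadratic form in $\dot\bs$ that depends continuously on $\bs$. Fix a final time $t_f$ and keep the constraint on the amplitude only. By the Cauchy--Schwarz inequality and reparametrisation at constant speed, the infimum of the energy needed to produce $g$ is comparable to $T_\eps(g)^2/t_f$. For the generic targets of Theorem~\ref{th:time}, it has order $\eps^{-4}$ in case (i) and $\eps^{-8}$ in case (ii).
\end{remark}

\section{Conclusions and outlook}\label{sec:concl}
With positive torsional drag, the controllability of the spatial $N$-link swimmer is decided by the numbers $\delta_1,\dots,\delta_N$ alone. By Theorem~\ref{th:N}, every state is reachable as soon as one of them is nonzero. Otherwise the reachable sets are the level sets of the centre of drag. For constant coefficients $C_\parallel\neq C_\perp$, a third link has two effects. It makes the torsional drag unnecessary (Theorem~\ref{th:notorsion}). It also lowers the order of the minimal time at small amplitude from $\eps^{-4}$, for two equal links, to $\eps^{-2}$ (Theorem~\ref{th:time}).

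Some questions are not settled here. Theorems~\ref{th:notorsion} and~\ref{th:time} are proved for constant coefficients only, and we have not determined the order of the minimal time for two unequal links. It would also be interesting to know when one joint suffices if the others are locked in a bent position. The axial symmetry used in Theorem~\ref{th:two} is then lost, but Proposition~\ref{prop:cons} still reduces the problem to excluding a conserved point or vector.

\end{document}
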